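\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}_p}
\newcommand{\Spnu}{\mathbb{S}_p^\nu}
\newcommand{\fnu}{f_\nu}
\newcommand{\ws}{w^\star}
\newcommand{\fs}{f^\star}
\newcommand{\wb}{\bar w}
\newcommand{\T}{^{\top}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}_\nu}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\slo}{\underline{\sigma}}
\newcommand{\shi}{\overline{\sigma}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
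\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rad}{rad}
\newcommand{\sep}{\mathrm{sep}}

\title{Smoothed Superquantiles of Strongly Convex Losses:\\
Polylogarithmic Iteration Bounds for L-BFGS with Enough Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A practical way to minimize the superquantile (or conditional value-at-risk) of training losses is to smooth it and call L-BFGS. With smoothing parameter $\nu$, the condition number can be of order $1/\nu$, and the global bounds available for BFGS and L-BFGS grow polynomially with it. We show that enough memory makes this dependence polylogarithmic. Throughout, the losses are smooth and strongly convex, the steps satisfy the Wolfe conditions, the initial matrices of L-BFGS and their inverses are bounded independently of $\nu$, and the constants depend on the data.

Suppose first that the losses tie along hyperplanes, as in regularized least squares and logistic regression. Then L-BFGS with memory $m$ in dimension $d$ reaches accuracy $O(\nu)$ from any starting point in $\widetilde O(m\nu^{-d/m}+m^2)$ iterations. This is $O(\log^4(1/\nu))$ for $m$ of order $d\log(1/\nu)$. Without any condition on the ties, halving $\nu$ between successive runs gives accuracy $\eps$ in $O(d\log^2(1/\eps))$ iterations, for $m$ of order $d\log(1/\eps)$. If the memory is emptied every $m$ steps, $d$ can be replaced in this second result by the number $r$ of independent ties at the solution. With $m=r$, that variant can need order $1/\nu$ iterations. No constraint qualification or strict complementarity is assumed.
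\end{abstract}

\section{Introduction}

\subsection{Smoothing and Quasi-Newton Methods: Practice and Theory}

The superquantile of a loss distribution is the mean of its upper tail \cite{RU00}. Minimizing it in place of the average loss is a standard route to robust and fair models, but the objective is nonsmooth. Laguel, Pillutla, Malick and Harchaoui \cite{LPMH} smooth it by infimal convolution, give fast procedures for the resulting gradients, and recommend L-BFGS \cite{Noc80,LN89} as the solver. Their recommendation rests on experiments, and it comes with a dilemma \cite[Remark 2]{LPMH}. A large smoothing parameter $\nu$ brings the objective back to the mean. A small one leaves a nearly nonsmooth problem, on which they observe solver failures. How many iterations does a small $\nu$ really cost?

The theory of smooth optimization gives a pessimistic answer. For strongly convex losses, the condition number is $O(1/\nu)$, and this order is attained when losses tie at the quantile. Up to logarithms, the resulting bounds are $1/\nu$ iterations for gradient descent and for BFGS \cite{JJM24}, and $1/\sqrt\nu$ for accelerated gradient methods. The faster phases of BFGS described in \cite{RN21,JJM24} are guaranteed only in a neighborhood that shrinks with $\nu$, or after a delay that is polynomial in $1/\nu$. For L-BFGS, the classical linear rate \cite{LN89} gets worse as the memory grows. See also \cite{Zhao26} for a modified L-BFGS method on smoothed minimax problems.

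The theory of nonsmooth optimization does not settle the question either. Lewis and Overton \cite{LO13} observed that BFGS often converges linearly on nonsmooth functions. Convergence has been proved for special classes \cite{GL18} and under assumptions on the generated matrices \cite{Geb25}; see \cite{Xie26} for recent results on both convergence and failure. L-BFGS has been analyzed with memory one on a piecewise linear model, where it can fail \cite{AO21,AO26}. The closest work to ours is the numerical study of Asl and Overton \cite{AO20} on Nesterov smoothings \cite{Nes05}. They find that full BFGS is almost insensitive to $\nu$, whereas L-BFGS with a short memory degrades as $\nu\to0$.

In this paper, we prove that the cost of smoothing is controlled by the memory $m$. For regularized least squares and logistic regression in dimension $d$, and up to logarithms, the number of iterations depends on $\nu$ through a factor at most $\nu^{-d/m}$. This improves on the accelerated rate as soon as $m>2d$, and the factor is bounded for $m\ge d\log(1/\nu)$. To our knowledge, this is the first bound for L-BFGS on a class of smoothed nonsmooth problems that is polylogarithmic in the smoothing parameter. Linear or nearly linear rates are known for algorithms designed around piecewise smooth structure, e.g., \cite{DJ22,LZ26}. Our subject is the general-purpose solver, which knows nothing of this structure.

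The results are organized as follows.
\begin{itemize}
\item Section~\ref{sec:results} states two complexity theorems for smooth, strongly convex losses. Theorem~\ref{thm:fixed} treats a fixed $\nu$ when the losses tie along hyperplanes. Theorem~\ref{thm:cont} drops the condition on ties and decreases $\nu$ by stages.
\item Section~\ref{sec:tools} proves the two estimates on L-BFGS that both theorems use. One bounds the progress of a step through the curvature along rays issued from a reference point. The other bounds the average step size.
\item Sections~\ref{sec:fixed} and~\ref{sec:cont} prove the theorems. Section~\ref{sec:cont} also gives an example in which a short memory costs order $1/\nu$ iterations.
\end{itemize}

Three restrictions apply. First, the constants depend on the data, and in Theorem~\ref{thm:fixed} they can be very large. Second, the initial matrices must be bounded independently of $\nu$. This covers unscaled L-BFGS and any scaling clipped to a fixed interval, but not the unclipped scaling that most codes use by default. Third, we work in exact arithmetic, so line search failures caused by rounding are outside our scope.

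\subsection{Smoothed Superquantiles: Review and Notation}\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean norm, $\|u\|_B^2=u\T Bu$, and $\preceq$ for the order on symmetric matrices. For $p\in(0,1)$, the superquantile of $n$ equally likely values $u\in\RR^n$ is \cite{RU00}
\[
\Sp(u)=\min_{\eta\in\RR}\Big\{\eta+\frac1{n(1-p)}\sum_{i=1}^n\max(u_i-\eta,0)\Big\}.
\]
It is a convex combination of the $u_i$, with weights that depend only on their order. Given losses $L=(L_1,\dots,L_n)$ on $\RR^d$, we want to minimize $f(w)=\Sp(L(w))$.

\begin{assumption}[On the losses]\label{as:loss}
Each $L_i$ is twice continuously differentiable, with $\mu I\preceq\nabla^2L_i\preceq\beta I$ for some $0<\mu\le\beta$.
\end{assumption}

Adding the same number to every $u_i$ adds it to $\Sp(u)$. A ridge penalty $\frac\mu2\|w\|^2$ on the objective can therefore be counted as part of each loss. The function $f$ is $\mu$-strongly convex. We denote its minimizer by $\ws$ and its minimum by $\fs$.

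For a probability density $\rho$ on $\RR$ and $\nu>0$, smooth the positive part as in \cite{CM96} and set
\begin{gather*}
h_\nu(x)=\int\max(x-\nu\xi,0)\,\rho(\xi)\,\dd\xi,\\
\Spnu(u)=\min_{\eta\in\RR}\Big\{\eta+\frac1{n(1-p)}\sum_{i=1}^nh_\nu(u_i-\eta)\Big\},\qquad \fnu(w)=\Spnu(L(w)).
\end{gather*}

\begin{assumption}[On the smoothing]\label{as:kernel}
For some $\omega\ge1$, we have $\int|\xi|\rho(\xi)\,\dd\xi\le(1-p)\,\omega$ and $\rho(\xi)\le(1-p)\,\omega/(1+\xi^2)$ for all $\xi$.
\end{assumption}

The function $\Spnu$ is convex and nondecreasing, and it commutes with adding constants. It is differentiable, since freezing the optimal $\eta$ gives a differentiable upper bound that touches it. Hence $\fnu$ is differentiable and $\mu$-strongly convex. Since $|h_\nu(x)-\max(x,0)|\le(1-p)\omega\nu$, we also have
\begin{equation}\label{eq:approx}
|\fnu(w)-f(w)|\le\omega\nu\qquad\text{for all }w.
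\end{equation}

\begin{example}[Euclidean and KL smoothings]
By \cite[Sec.~4.4]{LPMH}, the two infimal convolution smoothings of that paper have the above form, up to an additive constant that does not affect the iterates. The Euclidean smoothing corresponds to the uniform density on $[-\frac1n,\frac p{n(1-p)}]$. The Kullback--Leibler smoothing corresponds to $\rho(\xi)=n(1-p)e^{\xi-1}$ for $\xi\le1-\log(n(1-p))$, and $\rho(\xi)=0$ otherwise. Both satisfy Assumption~\ref{as:kernel}, as do the Gaussian and logistic densities.\qed
\end{example}

\section{L-BFGS for Superquantile Learning}\label{sec:results}

We recall the algorithm in Section~\ref{sec:lbfgs}. Sections~\ref{sec:res-fixed} and~\ref{sec:res-cont} give its complexity for a fixed and for a decreasing smoothing parameter.

\subsection{L-BFGS Review}\label{sec:lbfgs}

With $g_k=\nabla\fnu(w_k)$ and a positive definite matrix $B_k$, one iteration is $w_{k+1}=w_k-t_kB_k^{-1}g_k$. We write
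\[
s_k=w_{k+1}-w_k,\qquad y_k=g_{k+1}-g_k,\qquad\delta_k=-g_k\T s_k.
\]
The step size $t_k>0$ is any number that satisfies the weak Wolfe conditions, with fixed $0<c_1<c_2<1$:
\begin{equation}\label{eq:wolfe}
\fnu(w_k)-\fnu(w_{k+1})\ge c_1\delta_k,\qquad y_k\T s_k\ge(1-c_2)\delta_k.
\end{equation}
The matrix $B_k$ is built from an initial matrix $B_k^0$ and the pairs $(s_j,y_j)$ with $a_k\le j<k$:
\[
B_k=\U_{k-1}\circ\dots\circ\U_{a_k}(B_k^0),\qquad
\U_j(B)=B-\frac{Bs_js_j\T B}{s_j\T Bs_j}+\frac{y_jy_j\T}{y_j\T s_j}.
\]
We consider two ways of using a memory $m\ge1$.
\begin{itemize}
\item \emph{L-BFGS} keeps the latest $m$ pairs, so that $a_k=\max(k-m,0)$.
\item \emph{Restarted BFGS} empties the memory every $m$ steps, so that $a_k=m\lfloor k/m\rfloor$. It uses $B_k^0=\sigma I$ for a fixed $\sigma$.
\end{itemize}
Both compute a direction in $O(md)$ operations when $B_k^0$ is diagonal \cite{NW06}, and both satisfy
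\begin{equation}\label{eq:window}
k-m\le a_k\le m\lfloor k/m\rfloor.
\end{equation}

\begin{assumption}[On the initial matrices]\label{as:init}
We have $\slo I\preceq B_k^0\preceq\shi I$, where $0<\slo\le\shi$ do not depend on $k$, $m$ or $\nu$.
\end{assumption}

If some $g_k$ vanishes, we keep the iterates constant from then on. They satisfy $f(w_k)-\fs\le2\omega\nu$ by \eqref{eq:approx}, which meets the accuracy asked of each run below. We leave this case aside in the proofs.

\subsection{Complexity for a Fixed Smoothing Parameter}\label{sec:res-fixed}

The function $f$ can be nonsmooth only where two losses tie. For the usual linear models, this happens along hyperplanes.

\begin{assumption}[Flat ties]\label{as:flat}
There is a finite family $\HH$ of affine functions on $\RR^d$, with gradients of norm one, such that each difference $L_i-L_j$ is either identically zero or a product $e\,\lambda_1\cdots\lambda_N$. Here $N\ge0$, the factors $\lambda_l$ belong to $\HH$, and $e$ is a continuously differentiable function that vanishes nowhere.
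\end{assumption}

\begin{example}[Least squares and logistic regression]
Consider data $(x_i,b_i)$. For $L_i(w)=\frac12(b_i-x_i\T w)^2+\frac\mu2\|w\|^2$, the function $L_i-L_j$ is a difference of two squares, hence a product of two affine functions. Now let $L_i(w)=\psi(u_i)+\frac\mu2\|w\|^2$, with $u_i=b_ix_i\T w$ and $\psi(u)=\log(1+e^{-u})$. Then
\[
L_i-L_j=(u_i-u_j)\int_0^1\psi'\big(u_j+\theta(u_i-u_j)\big)\,\dd\theta,
\]
and the integral is negative. In both cases, Assumptions~\ref{as:loss} and~\ref{as:flat} hold for every dataset. These are the two problems solved in \cite[Appendix B]{LPMH}.\qed
\end{example}

\begin{thm}[Fixed smoothing]\label{thm:fixed}
Let Assumptions~\ref{as:loss}--\ref{as:flat} hold and fix $w_0\in\RR^d$. There is a constant $C$, depending only on the losses and on $p,\omega,w_0,c_1,c_2,\slo,\shi$, with the following property. For all $\nu\in(0,1]$ and $m\ge1$, L-BFGS and restarted BFGS applied to $\fnu$ from $w_0$ satisfy
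\[
f(w_k)-\fs\le C\nu\qquad\text{for all}\quad
k\ge C\,m\log\frac2\nu\,\Big(\nu^{-d/m}+m\log\frac{2m}\nu\Big).
\]
In particular, for $m=\lceil d\log(2/\nu)\rceil$, a number of iterations of order $\log^4(2/\nu)$ suffices.
\end{thm}

The proof is in Section~\ref{sec:fixed}, and its idea is the following. Near a point $\wb$ where losses tie, $f$ is a cone up to second-order terms. The smoothed function is then very curved across the ties, but hardly curved along the rays issued from $\wb$. The BFGS update preserves this feature, which keeps $\|w_k-\wb\|_{B_k}$ small even when $\|B_k\|$ is of order $1/\nu$. A step with $t_k$ of order one therefore makes substantial progress. Finally, a determinant argument shows that the geometric mean of the $t_k$ is at least of order $\nu^{d/m}$.

\subsection{Complexity with Continuation}\label{sec:res-cont}

In federated or group-fair learning, each $L_i$ is an average over many examples, and the ties are curved. We handle such losses by the standard device of decreasing $\nu$ by stages; see, e.g., \cite{XYLY16}.

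Choose $w^{(0)}$ and $\nu_0>0$ with $f(w^{(0)})-\fs\le6\omega\nu_0$. By strong convexity, any $\nu_0\ge\max_i\|\nabla L_i(w^{(0)})\|^2/\mu$ will do. Stage $j\ge0$ sets $\nu_j=2^{-j}\nu_0$ and runs $T_j$ iterations on $f_{\nu_j}$, starting from $w^{(j)}$ with an empty memory. Its last iterate is $w^{(j+1)}$.

The bound involves the following quantities. Let $G$ bound all $\|\nabla L_i\|$ on the ball $\{z:\|z-\ws\|^2\le16\omega\nu_0/\mu\}$. Let $\sep$ be the smallest nonzero value of $|L_i(\ws)-L_l(\ws)|$, with $\sep=1$ if there is none. The \emph{number of independent ties} at the solution is
\[
r=\dim\NN,\qquad\text{where}\quad\NN=\operatorname{span}\{\nabla L_i(\ws)-\nabla L_l(\ws):L_i(\ws)=L_l(\ws)\}.
\]
We always have $r\le\min(d,n-1)$.

\begin{thm}[Continuation]\label{thm:cont}
Let Assumptions~\ref{as:loss}--\ref{as:init} hold. There is a constant $C$, depending only on $\mu$, $\beta$, $\omega$, $G$, $\sep$, $\nu_0$, $c_1$, $c_2$, $\slo$ and $\shi$, with the following property. If each stage uses L-BFGS with
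\[
T_j\ge C\,m\,(C\,m\,2^j)^{d/m},
\]
then $f(w^{(j)})-\fs\le6\omega\nu_0\,2^{-j}$ for all $j$. For restarted BFGS, the same holds with the exponent $r/m$ in place of $d/m$.
\end{thm}

An accuracy $\eps<6\omega\nu_0$ requires $J=\lceil\log_2(6\omega\nu_0/\eps)\rceil$ stages. For $m=\lceil d(J+\log d)\rceil$, the factor $(Cm2^j)^{d/m}$ is bounded for $j\le J$. The total number of iterations is then $O(mJ)$, which is $O(d\log^2(1/\eps))$ as $\eps\to0$. For restarted BFGS, $\max(r,1)$ replaces $d$ in both the memory and the count. With a few groups and many parameters, this memory can be much smaller than the dimension.

\section{Curvature and Step Sizes}\label{sec:tools}

This section uses Assumptions~\ref{as:loss}--\ref{as:init} only. We bound the curvature of $\fnu$ in Section~\ref{sec:curv}, the progress of one step in Section~\ref{sec:progress}, and the average step size in Section~\ref{sec:steps}.

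\subsection{Curvature of the Smoothed Objective}\label{sec:curv}

The function $\fnu$ need not be twice differentiable. As a substitute for its second derivative at $z$ in the direction $u$, we use
\begin{equation}\label{eq:K}
\K(z;u)=\beta\|u\|^2+\omega\nu\,\sup_{\eta\in\RR}\,\inf_{\zeta\in\RR}\,\max_{1\le i\le n}
\frac{(\nabla L_i(z)\T u-\zeta)^2}{\nu^2+(L_i(z)-\eta)^2}.
\end{equation}
The second term is small when losses that nearly tie at $z$ have nearly the same slope along $u$.

\begin{lem}[Secant inequalities]\label{lem:secant}
For $z,z'\in\RR^d$, put $s=z'-z$, $y=\nabla\fnu(z')-\nabla\fnu(z)$ and $D=\fnu(z')-\fnu(z)-\nabla\fnu(z)\T s$. Let $u,\wb\in\RR^d$.
\begin{enumerate}
\item[(i)] If $\K(x;u)\le K$ for all $x\in[z,z']$, then $(y\T u)^2\le K\,y\T s$.
\item[(ii)] If $\K(x;x-\wb)\le K$ for all $x\in[z,z']$, then $(y\T(z'-\wb))^2\le2(K+D)\,y\T s$.
\end{enumerate}
\end{lem}

\begin{proof}
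Suppose first that $\rho$ is continuous and positive, so that $h_\nu''=\rho(\cdot/\nu)/\nu$ is too. The optimal $\eta$ at $x$ solves $\sum_ih_\nu'(L_i(x)-\eta)=n(1-p)$. By the implicit function theorem, it is continuously differentiable in $x$. Put
\[
q_i=\frac{h_\nu'(L_i(x)-\eta)}{n(1-p)},\qquad
\pi_i=\frac{h_\nu''(L_i(x)-\eta)}{n(1-p)}\le\frac1n\cdot\frac{\omega\nu}{\nu^2+(L_i(x)-\eta)^2}.
\]
The $q_i$ are nonnegative and sum to one, and $\nabla\fnu=\sum_iq_i\nabla L_i$. Moreover $\nabla\eta=\sum_i\pi_i\nabla L_i/\sum_i\pi_i$. Differentiating once more gives
\[
u\T\nabla^2\fnu(x)u=\sum_iq_i\,u\T\nabla^2L_i(x)u+\min_\zeta\sum_i\pi_i(\nabla L_i(x)\T u-\zeta)^2\le\K(x;u).
\]
Write $x_\theta=z+\theta s$ and $Q_\theta=\nabla^2\fnu(x_\theta)\succeq0$, so that $y=\int_0^1Q_\theta s\,\dd\theta$. The Cauchy--Schwarz inequality gives (i). For (ii), we split $z'-\wb=(x_\theta-\wb)+(1-\theta)s$ and obtain
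\[
y\T(z'-\wb)=\int_0^1s\T Q_\theta(x_\theta-\wb)\,\dd\theta+\int_0^1(1-\theta)\,s\T Q_\theta s\,\dd\theta.
\]
The first integral is at most $\sqrt{K\,y\T s}$ in absolute value. The second equals $D$ and lies in $[0,y\T s]$. Squaring proves (ii).

For a general $\rho$, let $\rho_\eps$ be the mixture of two densities: the convolution of $\rho$ with the uniform density on $[-\eps,\eps]$, with weight $1-\eps$, and the standard Gaussian density, with weight $\eps$. Then $\rho_\eps$ is continuous and positive. It satisfies Assumption~\ref{as:kernel} with constants $\omega_\eps\ge\omega$ that tend to $\omega$ as $\eps\to0$. The inequalities thus hold for the associated objectives, with $K\omega_\eps/\omega$ in place of $K$. These objectives converge uniformly to $\fnu$, because the smoothed positive parts converge uniformly. By convexity, their gradients converge pointwise \cite[Thm.~25.7]{Roc70}, and we pass to the limit.
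\end{proof}

Suppose that the iterates stay in a convex set on which $\|\nabla L_i\|\le G$ for all $i$. Taking $\zeta=0$ in \eqref{eq:K} and $u=y_k$ in part (i) yields
\begin{equation}\label{eq:lip}
\|y_k\|^2\le\beta_\nu\,y_k\T s_k,\qquad\text{where }\beta_\nu=\beta+\omega G^2/\nu.
\end{equation}

\subsection{Progress Relative to an Anchor}\label{sec:progress}

We first collect some standard identities. The relation $B_ks_k=-t_kg_k$ gives the two equalities below, and strong convexity together with $\fnu(w_{k+1})\le\fnu(w_k)$ gives the inequality:
\begin{equation}\label{eq:basic}
\delta_k=t_k\,g_k\T B_k^{-1}g_k,\qquad s_k\T B_ks_k=t_k\delta_k,\qquad\frac\mu2\|s_k\|^2\le\delta_k.
\end{equation}
The update $\U_j$ preserves positive definiteness and satisfies
\begin{equation}\label{eq:update}
\|u\|^2_{\U_j(B)}=\min_{\theta\in\RR}\|u-\theta s_j\|_B^2+\frac{(y_j\T u)^2}{y_j\T s_j},\qquad
\det\U_j(B)=\frac{y_j\T s_j}{s_j\T Bs_j}\det B.
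\end{equation}
The first formula is the variational form of a Schur complement \cite{And71}, and it follows by minimizing the quadratic in $\theta$. For the second, see \cite[Sec.~6.4]{NW06}.

The next result measures progress against a reference point $\wb$, which we call an \emph{anchor}. Anchors belong to the analysis only, so we may choose a different one for each iteration. We write
\[
\Delta_k=\fnu(w_{a_k})-\fnu(w_k)
\]
for the decrease achieved by the steps currently in memory.

\begin{prop}[Progress of one step]\label{prop:anchor}
Let $\wb\in\RR^d$ and $K>0$. If $\K(z;z-\wb)\le K$ on the convex hull of $w_{a_k},\dots,w_k$, then
\[
\delta_k\ge t_k\,\frac{\big(g_k\T(w_k-\wb)\big)^2}{\shi\|w_{a_k}-\wb\|^2+2mK+2\Delta_k/c_1}.
\]
\end{prop}

\begin{proof}
Let $a_k\le j<k$. In \eqref{eq:update}, take $u=w_{j+1}-\wb$ and $\theta=1$. Lemma~\ref{lem:secant}(ii) applies to the step $s_j$, for which $D\le\delta_j$. For every positive definite $B$, we get
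\[
\|w_{j+1}-\wb\|^2_{\U_j(B)}\le\|w_j-\wb\|_B^2+2K+2\delta_j.
\]
Chain these inequalities, starting from $B_k^0$. There are at most $m$ of them, and the $\delta_j$ sum to at most $\Delta_k/c_1$ by \eqref{eq:wolfe}. Thus $\|w_k-\wb\|_{B_k}^2$ is at most the stated denominator. We conclude with \eqref{eq:basic} and $(g_k\T(w_k-\wb))^2\le(g_k\T B_k^{-1}g_k)\,\|w_k-\wb\|_{B_k}^2$.
\end{proof}

\subsection{The Average Step Size}\label{sec:steps}

For full BFGS, a small $t_k$ increases $\det B_k$, and this cannot go on for long. The argument is due to Powell \cite{Pow76}; see also \cite{BN89}. It produces the terms of the form $d\log(\beta_\nu/\mu)$ in \cite{RN21,JJM24}. It does not apply directly to L-BFGS, where $B_{k+1}$ is not an update of $B_k$. We apply it to an auxiliary sequence that stays below all the $B_k$.

\begin{prop}[Geometric mean of the step sizes]\label{prop:steps}
Suppose that \eqref{eq:lip} holds, and put $\Lambda=1+m\beta_\nu/\slo$. Let $T$ be a positive multiple of $m$.
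\begin{enumerate}
\item[(i)] For both methods, $\big(\prod_{k<T}t_k\big)^{1/T}\ge(1-c_2)\,\Lambda^{-d/m}$.
\item[(ii)] Let $\Pi$ be an orthogonal projector of rank $d-r$ such that $\|\Pi y_k\|^2\le M\,y_k\T s_k$ for all $k$. Then, for restarted BFGS, $\big(\prod_{k<T}t_k\big)^{1/T}\ge(1-c_2)\,\Lambda^{-r/m}/(1+M/\sigma)$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) The first formula in \eqref{eq:update} shows that, for every $\alpha\ge1$,
\begin{equation}\label{eq:mono}
B\preceq\alpha B'\quad\Longrightarrow\quad\U_j(B)\preceq\alpha\,\U_j(B').
\end{equation}
Define $\widetilde B_0=\slo I$ and
\[
\widetilde B_{k+1}=\begin{cases}\U_k(\widetilde B_k)/\Lambda&\text{if $m$ divides $k+1$,}\\ \U_k(\widetilde B_k)&\text{otherwise.}\end{cases}
\]
By \eqref{eq:lip}, $\U_k(B)\preceq B+\beta_\nu I$. By induction, $\widetilde B_k\preceq\slo I$ when $m$ divides $k$, and $\widetilde B_k\preceq\Lambda\slo I$ for all $k$.

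\textit{Claim: $\widetilde B_k\preceq B_k$ for all $k$.} Put $k_0=m\lfloor k/m\rfloor$, so that $k_0-m\le a_k\le k_0$ by \eqref{eq:window}. If $a_k=k_0$, then $\widetilde B_{k_0}\preceq B_k^0$. If $a_k<k_0$, then $\widetilde B_{a_k}\preceq\Lambda B_k^0$, and \eqref{eq:mono} gives
\[
\Lambda\widetilde B_{k_0}=\U_{k_0-1}\circ\dots\circ\U_{a_k}(\widetilde B_{a_k})\preceq\Lambda\;\U_{k_0-1}\circ\dots\circ\U_{a_k}(B_k^0).
\]
In both cases, $\widetilde B_{k_0}$ lies below the matrix obtained from $B_k^0$ by the updates of indices $a_k\le j<k_0$. Applying the remaining updates, with $\alpha=1$ in \eqref{eq:mono}, proves the claim.

The claim and \eqref{eq:basic} give $s_k\T\widetilde B_ks_k\le t_k\delta_k$. By \eqref{eq:wolfe} and \eqref{eq:update}, the update $\U_k$ multiplies $\det\widetilde B_k$ by at least $(1-c_2)/t_k$. Hence
\[
\slo^d\ge\det\widetilde B_T\ge\slo^d\,\Lambda^{-dT/m}\prod_{k<T}\frac{1-c_2}{t_k},
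\]
which is (i).

(ii) Consider one cycle of $m$ steps, and let $Y=\sum_ky_ky_k\T/(\sigma\,y_k\T s_k)$, where the sum runs over the cycle. The $m$ updates transform $\sigma I$ into a matrix below $\sigma(I+Y)$. As above, $\prod_k((1-c_2)/t_k)\le\det(I+Y)$.

Split $\RR^d$ into the kernel and the range of $\Pi$. By Fischer's inequality, $\det(I+Y)$ is at most the product of the determinants of the two diagonal blocks. The first is at most $\Lambda^r$. The matrix $\Pi Y\Pi$ has rank at most $m$ and trace at most $mM/\sigma$. By the inequality of arithmetic and geometric means, the second determinant is at most $(1+M/\sigma)^m$. Multiplying over the cycles proves (ii).
\end{proof}

\section{Analysis for a Fixed Smoothing Parameter}\label{sec:fixed}

We now prove Theorem~\ref{thm:fixed}. Section~\ref{sec:cone} describes $\fnu$ around an anchor, Section~\ref{sec:exist} finds an anchor for each iterate, and Section~\ref{sec:count} counts the iterations.

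In this section, $\nu\le1$. The letters $c$ and $C$ denote positive constants that may change from line to line and depend only on the quantities listed in the theorem. By \eqref{eq:approx}, the iterates lie in the compact convex set $X=\{f\le f(w_0)+2\omega\}$. Thus \eqref{eq:lip} holds with $\beta_\nu\le C/\nu$. Using \eqref{eq:basic} for the second bound, we get
\begin{equation}\label{eq:crude}
\|B_k\|\le\shi+m\beta_\nu\le Cm/\nu,\qquad t_k\le2\|B_k\|/\mu\le Cm/\nu.
\end{equation}

\subsection{Conic Structure around an Anchor}\label{sec:cone}

Let $\rad(\wb)$ be the distance from $\wb$ to the nearest hyperplane of $\HH$ that does not contain it, capped at one:
\[
\rad(\wb)=\min\big(\{1\}\cup\{|\lambda(\wb)|:\lambda\in\HH,\ \lambda(\wb)\ne0\}\big).
\]

\begin{lem}[Radial estimates]\label{lem:cone}
Let $z\in X$ and $\wb\in\RR^d$ satisfy $\|z-\wb\|\le\rad(\wb)/3$. Then
\begin{gather}
\K(z;z-\wb)\le\beta\|z-\wb\|^2+C\nu,\label{eq:radial}\\
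\big|\nabla\fnu(z)\T(z-\wb)-\big(f(z)-f(\wb)\big)\big|\le\beta\|z-\wb\|^2+2\omega\nu.\label{eq:euler}
\end{gather}
\end{lem}

\begin{proof}
Put $u=z-\wb$. Every $\lambda\in\HH$ satisfies $|\nabla\lambda\T u|\le|\lambda(z)|$. Indeed, equality holds if $\lambda(\wb)=0$, and otherwise $|\lambda(z)|\ge2\|u\|$. Apply the product rule to the factorization in Assumption~\ref{as:flat}. Since $\|\nabla e\|/|e|$ is bounded on $X$ and $\|u\|\le1$, we find
\[
|\nabla L_i(z)\T u-\nabla L_j(z)\T u|\le C\,|L_i(z)-L_j(z)|\qquad\text{for all }i,j.
\]
Given $\eta$, choose $j$ that minimizes $|L_j(z)-\eta|$, and take $\zeta=\nabla L_j(z)\T u$. Then $|L_i(z)-L_j(z)|\le2|L_i(z)-\eta|$. Each ratio in \eqref{eq:K} is therefore bounded by a constant, which proves \eqref{eq:radial}.

Each $\lambda\in\HH$ has a constant sign, possibly zero, on the points $\wb+\theta u$ with $0<\theta\le2$. So does each $L_i-L_j$. Hence $f$ equals a fixed convex combination of the losses on this segment, and also at $\wb$ by continuity. It follows that
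\[
f(z+u)-f(z)\le f(z)-f(\wb)+\beta\|u\|^2.
\]
By convexity, $\fnu(z)-\fnu(\wb)\le\nabla\fnu(z)\T u\le\fnu(z+u)-\fnu(z)$. Together with \eqref{eq:approx}, this proves \eqref{eq:euler}.
\end{proof}

\subsection{Existence of Anchors}\label{sec:exist}

In view of \eqref{eq:euler}, a useful anchor is a nearby point whose objective value differs markedly from the current one. The sign of the difference does not matter, since it is squared in Proposition~\ref{prop:anchor}. A kink that the method has just passed can thus serve as an anchor.

A \emph{flat} is a nonempty set of common zeros of a subfamily of $\HH$; the empty subfamily gives $\RR^d$. For each flat $A$, let $w_A$ be the minimizer of $f$ on $A$. The values $f(w_A)$ form a finite set $\VV$, which contains $\fs$. Put
\[
\Gamma(w)=\min\{1,\dist(f(w),\VV)\}.
\]

\begin{lem}[Choice of an anchor]\label{lem:exist}
There is $\kappa\in(0,1]$, depending only on the losses and on $p$, such that for every $w$ with $\Gamma=\Gamma(w)>0$, some point $\wb$ satisfies
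\[
\rad(\wb)\ge\max\big\{\kappa\sqrt\Gamma,\ 6\|w-\wb\|\big\},\qquad
|f(w)-f(\wb)|\ge\max\big\{\kappa\Gamma,\ 2\beta\|w-\wb\|^2\big\}.
\]
\end{lem}

\begin{proof}
Let $R=\min_A\|w-w_A\|$ and $\kappa_0=\min\{(2\beta)^{-1/2},\ \min_A\rad(w_A)/6\}$.

\textit{Case 1: $R\le\kappa_0\sqrt\Gamma$.} Let $\wb$ be the point $w_A$ nearest to $w$. Then $\rad(\wb)\ge6\kappa_0\sqrt\Gamma\ge6R$ and $|f(w)-f(\wb)|\ge\Gamma\ge2\beta R^2$, as required.

\textit{Case 2: $R>\kappa_0\sqrt\Gamma$.} We use an elementary error bound. There are $\eps_0>0$ and $\chi\ge1$ such that, if $|\lambda(w)|\le\eps\le\eps_0$ for all $\lambda$ in a subfamily of $\HH$, then this subfamily has a common zero within distance $\chi\eps$ of $w$. To see this, regard the subfamily as an affine map. If its range misses the origin, then the range is at a positive distance from the origin. Otherwise, apply the pseudoinverse of its linear part. There are finitely many subfamilies, so the constants can be taken uniform.

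Set $\kappa_1=\min\{1,\eps_0,\mu\kappa_0/(64\beta)\}$. The intervals $(\eps,14\chi\eps]$, for $\eps=\kappa_1\sqrt\Gamma\,(14\chi)^{-j}$ and $j=1,\dots,|\HH|+1$, are disjoint. One of them contains none of the numbers $|\lambda(w)|$, $\lambda\in\HH$. Fix this $\eps$ and put $\xi=\chi\eps$. Then
\begin{equation}\label{eq:xi}
c\sqrt\Gamma\le\xi\le\min\Big\{\frac1{14},\ \frac{\mu R}{64\beta}\Big\}.
\end{equation}
Let $A$ be the flat defined by those $\lambda$ with $|\lambda(w)|\le\eps$. Choose $w'\in A$ with $\|w'-w\|\le\xi$. We have $\|w'-w_A\|\ge R/2\ge\xi$, so there is a point $w''\in[w',w_A]$ at distance $\xi$ from $w'$. By convexity and then by strong convexity on $A$,
\[
f(w')-f(w'')\ge\xi\,\frac{f(w')-f(w_A)}{\|w'-w_A\|}\ge\frac{\mu\xi}2\|w'-w_A\|\ge\frac{\mu\xi R}4.
\]
One of the points $\wb\in\{w',w''\}$ therefore satisfies $|f(w)-f(\wb)|\ge\mu\xi R/8$. By \eqref{eq:xi}, this is at least $c\Gamma$ and at least $8\beta\xi^2$. Since $\|w-\wb\|\le2\xi$, the second inequality of the lemma follows.

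The functions $\lambda$ that define $A$ vanish at $\wb$. All the others satisfy $|\lambda(\wb)|\ge14\xi-2\xi$. Thus $\rad(\wb)\ge12\xi$, which gives the first inequality.
\end{proof}

\subsection{Counting the Iterations}\label{sec:count}

We write $\phi_k=\fnu(w_k)$ and $C_\star=8\omega/\kappa$. The natural scale of progress at the objective value $x$ is
\[
\gamma(x)=\nu+\min\{1,\dist(x,\VV)\}.
\]

\begin{prop}[Past or present progress]\label{prop:dichotomy}
There is a constant $c\in(0,1]$ such that every $k$ with $f(w_k)-\fs>C_\star\nu$ satisfies at least one of
\[
\textup{(I)}\quad\phi_{a_k}-\phi_k\ge\frac cm\,\gamma(\phi_k),\qquad\qquad
\textup{(II)}\quad\phi_k-\phi_{k+1}\ge\frac{c\,t_k}m\,\gamma(\phi_k).
\]
\end{prop}

\begin{proof}
Put $\Gamma=\Gamma(w_k)$. By \eqref{eq:approx}, $\gamma(\phi_k)\le\Gamma+2\omega\nu$.

\textit{Case 1: $\Gamma\ge C_\star\nu$.} Here $\gamma(\phi_k)\le2\Gamma$. If $\Delta_k\ge\mu c_1\kappa^2\Gamma/(72m)$, then (I) holds. Suppose the contrary. For $a_k\le j\le k$, \eqref{eq:wolfe} and \eqref{eq:basic} give
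\[
\|w_j-w_k\|^2\le m\sum_{i=a_k}^{k-1}\|s_i\|^2\le\frac{2m\Delta_k}{\mu c_1}\le\frac{\kappa^2\Gamma}{36}.
\]
Let $\wb$ be the anchor of Lemma~\ref{lem:exist} for $w_k$, and let $E=|f(w_k)-f(\wb)|$. We have $E\ge\kappa\Gamma\ge8\omega\nu$. Every point $z$ in the convex hull of $w_{a_k},\dots,w_k$ lies in $X$ and satisfies
\[
\|z-\wb\|\le\rad(\wb)/3,\qquad\|z-\wb\|^2\le CE.
\]
By \eqref{eq:radial}, $\K(z;z-\wb)\le CE$ on this hull. By \eqref{eq:euler}, $|g_k\T(w_k-\wb)|\ge E-E/2-E/4=E/4$. Since also $\Delta_k\le CE$, Proposition~\ref{prop:anchor} yields
\[
\delta_k\ge t_k\,\frac{(E/4)^2}{CmE}\ge\frac{c\,t_k}m\,\Gamma.
\]
With \eqref{eq:wolfe}, this is (II).

\textit{Case 2: $\Gamma<C_\star\nu$.} Here $\gamma(\phi_k)\le C\nu$ and $\Gamma<f(w_k)-\fs$. We claim that $f(w_k)-\fs\ge c$. This is clear if $\Gamma=1$. Otherwise, some $v\in\VV$ has $|f(w_k)-v|<f(w_k)-\fs$. Then $v>\fs$ and $f(w_k)-\fs\ge(v-\fs)/2$, and the claim follows because $\VV$ is finite.

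Since $C_\star\ge8\omega$, \eqref{eq:approx} gives $\phi_k-\min\fnu\ge\frac34(f(w_k)-\fs)\ge c$. Strong convexity then gives $\|g_k\|^2\ge c$. By \eqref{eq:basic} and \eqref{eq:crude}, $\delta_k\ge t_k\|g_k\|^2/\|B_k\|\ge c\,t_k\nu/m$. This is again (II).
\end{proof}

Case 2 shows why some smoothing is needed in this argument. The anchors give a progress proportional to the distance from $f(w_k)$ to $\VV$. On its own, this would allow convergence to a nonoptimal value in $\VV$. Smoothing carries the method across a band of width $O(\nu)$ around each such value.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
We measure progress by the nondecreasing sequence
\[
\Theta_k=\int_{\phi_k}^{\phi_0}\frac{\dd x}{\gamma(x)}.
\]
The values $\phi_k$ lie in $[\fs-\omega,f(w_0)+\omega]$, and $1/\gamma(x)\le1+\sum_{v\in\VV}1/(\nu+|x-v|)$. Hence
\begin{equation}\label{eq:clock}
0\le\Theta_k\le C\log(2/\nu).
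\end{equation}
The function $\gamma$ is $1$-Lipschitz. So if an interval has $\phi_k$ as an endpoint and has length at least $\theta\gamma(\phi_k)$, the integral of $1/\gamma$ over it is at least $\log(1+\theta)$.

Let $T$ be a positive multiple of $m$ such that $f(w_k)-\fs>C_\star\nu$ for all $k<T$. Let $\mathcal I$ be the set of indices $k<T$ that satisfy (I), and let $\mathcal J$ be the set of the others, which satisfy (II). Put $\tau=(1-c_2)\Lambda^{-d/m}\le1$. Since $\Lambda\le Cm/\nu$ and $m^{1/m}\le2$, we have $1/\tau\le C\nu^{-d/m}$. The function $x\mapsto\log(1+e^x)$ is convex and increasing, so Proposition~\ref{prop:steps}(i) and Jensen's inequality give
\begin{equation}\label{eq:jensen}
T\log2\le\sum_{k<T}\log(1+t_k/\tau).
\end{equation}
We bound the contributions of $\mathcal I$ and $\mathcal J$ to this sum.

For $k\in\mathcal I$, we have $\Theta_k-\Theta_{a_k}\ge\log(1+c/m)$. Each increment $\Theta_{j+1}-\Theta_j$ occurs in at most $m$ of these differences. By \eqref{eq:clock}, $|\mathcal I|\le Cm^2\log(2/\nu)$. With the bound \eqref{eq:crude} on $t_k$, we get
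\[
\sum_{k\in\mathcal I}\log(1+t_k/\tau)\le Cm^2\log\frac2\nu\,\log\frac{2m}\nu.
\]
For $k\in\mathcal J$, the concavity of the logarithm and $c\tau/m\le1$ give
\[
\Theta_{k+1}-\Theta_k\ge\log\Big(1+\frac{c\,t_k}m\Big)\ge\frac{c\,\tau}m\log(1+t_k/\tau).
\]
By \eqref{eq:clock} again,
\[
\sum_{k\in\mathcal J}\log(1+t_k/\tau)\le C\,m\,\nu^{-d/m}\log\frac2\nu.
\]
Substituting in \eqref{eq:jensen} bounds $T$ by the expression in the theorem. Within $m$ iterations more than this bound, some iterate thus satisfies $f(w_k)-\fs\le C_\star\nu$. Since $\phi_k$ decreases, \eqref{eq:approx} shows that all later iterates satisfy $f(w_k)-\fs\le(C_\star+2\omega)\nu$.
\end{proof}

\begin{remark}[Cost of the line search]
With the doubling and bisection search of \cite{LO13}, started at $t=1$, counting oracle calls costs one more factor $\log(2m/\nu)$. Write $u=-B_k^{-1}g_k$. The Wolfe steps form an interval $[t_-,t_+]$. Smoothness on $X$ gives $t_+-t_-\ge(c_2-c_1)|g_k\T u|/(\beta_\nu\|u\|^2)$, and strong convexity gives $t_+\le2|g_k\T u|/(\mu\|u\|^2)$. Hence $t_+-t_-\ge c\nu t_+$, and the search ends after $|\log_2t_k|+O(\log(2/\nu))$ trials. By \eqref{eq:crude} and Proposition~\ref{prop:steps}(i), $\sum_{k<T}|\log t_k|\le CT\log(2m/\nu)$ whenever $m$ divides $T$.\qed
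\end{remark}

\section{Analysis of Continuation}\label{sec:cont}

We prove Theorem~\ref{thm:cont} in Section~\ref{sec:stage}, and we examine a short memory in Section~\ref{sec:short}.

\subsection{The Solution as an Anchor}\label{sec:stage}

When the ties are curved, the radial estimate \eqref{eq:radial} acquires an extra term of order $\|z-\wb\|^4/\nu$. Continuation keeps the iterates within $O(\sqrt\nu)$ of $\ws$, where this term is $O(\nu)$. A single anchor then suffices.

\begin{lem}[Curvature near the solution]\label{lem:local}
Let $R=\|z-\ws\|$ satisfy $R^2\le16\omega\nu_0/\mu$, and put $\hat\beta=\beta+16G^2/\sep$. Then, for every unit vector $u$ orthogonal to $\NN$,
\[
\K(z;z-\ws)\le\beta R^2+\omega\Big(25\nu+\frac{\hat\beta^2R^4}\nu\Big),\qquad
\K(z;u)\le\beta+\omega\Big(\frac{16G^2\nu}{\sep^2}+\frac{\hat\beta^2R^2}\nu\Big).
\]
\end{lem}

\begin{proof}
Given $\eta$, choose $l$ that minimizes $|L_l(\ws)-\eta|$. Put $x_i=|L_i(z)-\eta|$ and $e_i=|L_i(\ws)-L_l(\ws)|$. Each $e_i$ is either zero or at least $\sep$, and
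\begin{equation}\label{eq:ei}
e_i\le2|L_i(\ws)-\eta|\le2x_i+2GR.
\end{equation}
We will bound the ratios in \eqref{eq:K} by the Cauchy--Schwarz inequality, in the form
\begin{equation}\label{eq:cs}
\frac{(ax+b)^2}{\nu^2+x^2}\le a^2+\frac{b^2}{\nu^2}.
\end{equation}

For the first estimate, take $\zeta=\eta-L_l(\ws)$. By Taylor's formula, $\nabla L_i(z)\T(z-\ws)$ differs from $L_i(z)-L_i(\ws)$ by at most $\beta R^2/2$. Therefore
\[
|\nabla L_i(z)\T(z-\ws)-\zeta|\le x_i+e_i+\beta R^2/2.
\]
If $e_i>4x_i$, then \eqref{eq:ei} gives $0<e_i\le4GR$, so that $e_i\le e_i^2/\sep\le16G^2R^2/\sep$. In all cases, the right-hand side is at most $5x_i+\hat\beta R^2$, and \eqref{eq:cs} applies.

For the second estimate, take $\zeta=\nabla L_l(\ws)\T u$. If $e_i=0$, then $\nabla L_i(\ws)\T u=\zeta$, and so $|\nabla L_i(z)\T u-\zeta|\le\beta R$. If $e_i>0$, then \eqref{eq:ei} gives
\[
|\nabla L_i(z)\T u-\zeta|\le2G\le\frac{2Ge_i}{\sep}\le\frac{4G}{\sep}\,(x_i+GR).
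\]
Both bounds are at most $(4G/\sep)\,x_i+\hat\beta R$, and \eqref{eq:cs} applies again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
Here $c$ and $C$ depend only on the quantities listed in Theorem~\ref{thm:cont}. We argue by induction on $j$. Write $\nu=\nu_j$, and let $w_0=w^{(j)},\dots,w_{T_j}$ be the iterates of the stage. We assume $f(w_0)-\fs\le6\omega\nu$, and we must show $f(w_{T_j})-\fs\le3\omega\nu$.

By \eqref{eq:approx}, we have $\fnu(w_0)-\min\fnu\le8\omega\nu$, and every iterate satisfies $f(w_k)-\fs\le8\omega\nu$. By strong convexity, the iterates lie in the ball $\{z:\|z-\ws\|^2\le16\omega\nu/\mu\}$. On this ball, Lemma~\ref{lem:local} gives
\begin{equation}\label{eq:stage}
\K(z;z-\ws)\le C\nu,\qquad\K(z;u)\le C\|u\|^2\quad\text{for all }u\perp\NN.
\end{equation}

Suppose that $f(w_{T_j})-\fs>3\omega\nu$. Then, for all $k\le T_j$,
\[
g_k\T(w_k-\ws)\ge\fnu(w_k)-\fnu(\ws)\ge\fnu(w_{T_j})-\fnu(\ws)>\omega\nu.
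\]
Proposition~\ref{prop:anchor} with $\wb=\ws$ gives $\delta_k\ge c\,t_k\nu/m$. The $\delta_k$ sum to at most $8\omega\nu/c_1$, so $\sum_{k<T_j}t_k\le Cm$.

Let $T=m\lfloor T_j/m\rfloor$, which is at least $T_j/2$ since $T_j\ge m$. The arithmetic mean of $t_0,\dots,t_{T-1}$ is at least their geometric mean. Proposition~\ref{prop:steps}(i) therefore gives $T_j\le Cm\Lambda^{d/m}$, where $\Lambda\le Cm2^j$ by \eqref{eq:lip}. This is a contradiction if the constant in the theorem is large enough.

For restarted BFGS, let $\Pi$ be the orthogonal projector onto $\NN^\perp$. Lemma~\ref{lem:secant}(i) with $u=\Pi y_k$, together with \eqref{eq:stage}, gives $\|\Pi y_k\|^2\le C\,y_k\T s_k$. We may then use Proposition~\ref{prop:steps}(ii), which replaces $d$ by $r$.
\end{proof}

\begin{remark}[Mixtures of superquantiles]
Both theorems extend to finite convex combinations of superquantiles, each smoothed as in Section~\ref{sec:notation}, provided that Assumption~\ref{as:kernel} holds for the largest level $p$. Indeed, \eqref{eq:approx} and the Hessian bound in the proof of Lemma~\ref{lem:secant} are preserved by convex combinations. The weights of the losses still depend only on their order, which is the other property we used.\qed
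\end{remark}

\subsection{Impact of a Short Memory}\label{sec:short}

At $m=r$, the bound of Theorem~\ref{thm:cont} for one stage of restarted BFGS is of order $1/\nu$. The following example shows that the method can indeed be this slow. It adapts the two-cycle orbits of restarted conjugate gradients studied by Forsythe \cite{For68}. The exact steps used here satisfy \eqref{eq:wolfe} whenever $c_1\le1/2$.

\begin{prop}[Slow convergence for $m=r$]\label{prop:lower}
For every $m\ge1$, there are a constant $c>0$ and a problem satisfying Assumptions~\ref{as:loss}, \ref{as:kernel} and~\ref{as:flat}, with $r=m$ and $d=m+1$, for which the following holds. For all $\nu\in(0,1]$ and $\alpha\in(0,c]$, there is a point $w_0$ with $\fnu(w_0)-\min\fnu=\alpha$ from which restarted BFGS, with $\sigma=1$ and exact line search, needs at least $c/\nu$ iterations to halve this gap.
\end{prop}

\begin{proof}
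The constants in this proof depend only on $m$. Write the variable as $x=(x_0,\dots,x_m)$. Take $p=1/2$, let $\rho$ be uniform on $[-\frac12,\frac12]$, and use the $2m$ losses
\[
\tfrac12\|x\|^2\pm\sqrt{mi/2}\;x_i,\qquad i=1,\dots,m.
\]
Then $\ws=0$ and $r=m$. We have $h_\nu(u)=(u+\nu/2)^2/(2\nu)$ for $|u|\le\nu/2$. Let $Q$ be the diagonal matrix with entries $1+i/\nu$, for $i=0,\dots,m$. On the open convex set $Z=\{x:\|Qx\|<1/\sqrt{2m}\}$, all the linear terms are smaller than $\nu/2$ in absolute value. There the optimal $\eta$ is $\frac12\|x\|^2$, and
\[
\fnu(x)=\tfrac12x\T Qx+\nu/4.
\]
As long as the iterates remain in $Z$, each cycle consists of $m$ conjugate gradient steps on this quadratic \cite[Thm.~6.4]{NW06}.

Choose the initial gradient $g_0$ with squared entries proportional to $\binom mi$, scaled so that $\frac12g_0\T Q^{-1}g_0=\alpha$. The entry of index zero shows that $\|g_0\|^2\le2^{m+1}\alpha$. Let $P_j$ be the orthogonal polynomial of degree $j\le m$ for the weights $\binom mi$ on $\{0,\dots,m\}$. The gradients produced by conjugate gradients are mutually orthogonal. Hence $j$ steps multiply entry $i$ of the gradient by $P_j(i)/P_j(-\nu)$. The zeros of $P_j$ lie in $(0,m)$, so $|P_j(-\nu)|\ge|P_j(0)|>0$. The gradients of the cycle thus have norm at most $C\|g_0\|$, and the cycle stays in $Z$ if $c$ is small enough.

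Since $\sum_i(-1)^i\binom mi\,i^l=0$ for $l<m$, we have $P_m(i)=(-1)^iP_m(0)$. A full cycle therefore multiplies entry $i$ of the gradient by $(-1)^i\theta$, where
\[
\theta=\frac{P_m(0)}{P_m(-\nu)}=\prod_{\xi:\,P_m(\xi)=0}\frac\xi{\xi+\nu}\in[e^{-C\nu},1).
\]
The squared entries keep their proportions, so the same description applies to every cycle. Each cycle multiplies the gap by $\theta^2$, and halving it takes at least $c/\nu$ cycles.
\end{proof}

\section{Conclusion}

For smooth, strongly convex losses, bounded initial matrices and enough memory, smoothing followed by L-BFGS solves a given superquantile problem in a number of iterations that is polylogarithmic in the accuracy. One run with a small smoothing parameter suffices when the losses tie along hyperplanes. In general, one run per halving of the parameter suffices. The memory plays two roles in the proofs. It must be long enough for the step sizes to be of order one on average. It must also be finite, so that the curvature collected at earlier kinks is forgotten.

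Several cases remain open. Our bounds do not cover full BFGS without restarts, the unclipped scaling of the initial matrix, or curved ties with a fixed smoothing parameter. We also do not know whether a memory independent of $\nu$ can give a polylogarithmic bound.

\end{document}
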